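# The capacity of selective support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** A selective support vector machine receives $n$ labeled sets of $t$ vectors in $\mathbb R^d$ and keeps one vector per set so as to maximize the margin. We determine how much pure noise it can separate. For independent Gaussian vectors with random labels, separable selections exist up to $n/d=2^t(\ln t+\ln\ln t+1+o_t(1))$ and not beyond. This is a special case of a formula that holds for every fixed nonnegative margin and allows the vectors of a set to be correlated, as in a time window. We also show that selecting by a single coordinate and solving one convex program succeeds up to $n/d=(1/e-o_t(1))2^t$. This method is stable under small perturbations of the data, and no stable method improves on it by more than a constant factor.

**Keywords** Selective classification · Storage capacity · Second moment method · Overlap gap property

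## 1 Introduction

A support vector machine (SVM) separates two classes by a hyperplane of maximum margin (Vapnik 1995). Such a separation is evidence of structure only if random labels could not have been separated equally well. For ordinary linear classifiers this benchmark is classical. Cover (1965) showed that about $2d$ randomly labeled points can be separated in $\mathbb R^d$. Gardner (1988) found the corresponding capacity for a positive margin, and her formula was proved by Shcherbina and Tirozzi (2003).

Seref et al. (2008) proposed the *selective* SVM, in which each training example is a set of $t$ vectors and the classifier chooses one of them. They proved that the best choice is $\mathcal{NP}$-hard to find, and applied heuristics to time windows of neural recordings. Since the choice uses the labels, it improves the separation of meaningless data too. They measured this effect by a *baseline* experiment with random labels. Two questions arise: how large is the effect, and how much of it can a practical method produce?

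In this paper we answer the first question for large sets of Gaussian vectors, and the second for all methods that depend stably on the data. Let $p(\kappa)$ be the probability that no vector of a set has margin $\kappa$ in a fixed direction, and let $H=p'(\kappa)/p(\kappa)$. We prove that a selection with margin above $\kappa$ exists up to

$$\frac nd=\frac{\ln H+\ln\ln H+1+\frac12\ln\frac\pi2+o_t(1)}{p(\kappa)},$$

whereas the threshold for stable methods has order $1/p(\kappa)$. The two thresholds differ by a factor of order $\ln t$.

To our knowledge, neither threshold was known even up to a constant factor. For independent vectors, Cover's counting argument gives an upper bound of order $t2^t$, which is too large by a factor of order $t/\ln t$. Sabato and Tishby (2012) bound the VC dimension of the related multiple instance problem. Chung et al. (2018) study the capacity for sets in which *every* vector must be classified correctly, which is a convex problem.

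The closest earlier work is that of Montanari et al. (2021) on single vectors with a negative margin. As $\kappa\to-\infty$, they find the capacity $\ln|\kappa|/\Phi(\kappa)$ to leading order, reach $1/\Phi(\kappa)$ by linear programming, and ask whether the gap is inherent. Recent work gives variational descriptions of the free energy (OpenAI 2026) and of algorithmic thresholds (Huang et al. 2026) for perceptron models with one pattern per constraint. We do not use these results.

Several ideas in our proofs are borrowed. Counting uncovered regions by distinguished points is standard for random coverings (Janson 1986), and Frieze (1990) strengthened a weak second moment bound by concentration. Our barrier is an overlap gap argument (Gamarnik and Sudan 2014). It uses a tree of solutions, as in Huang and Sellke (2022), extracts it from a single path of instances, in the spirit of Wein (2022), and ends with a positivity argument of Huang and Sellke (2025). The step specific to selection is Lemma 4.2, which shows that few selections compete near a locally optimal hyperplane.

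Section 2 gives the model and the Gaussian estimates. Section 3 states the capacity theorem and proves its upper bound, and Sect. 4 proves the lower bound. Selection methods are treated in Sect. 5. We return to the baseline experiment in Sect. 6 and conclude in Sect. 7.

## 2 Selective classification of Gaussian sets

**Definition 2.1** (Random selective problem) Let $\Sigma$ be a $t\times t$ correlation matrix with eigenvalues in $[1/K,K]$. The sets $X_i=\{x_{i,1},\dots,x_{i,t}\}$, $i=1,\dots,n$, are independent and centered Gaussian, with $\operatorname{Cov}(x_{i,k},x_{i,l})=\Sigma_{kl}I_d$. The labels $y_i$ are independent uniform signs, independent of the sets. Put $z_{i,k}=y_ix_{i,k}$ and $M_i(w)=\max_k\langle w,z_{i,k}\rangle$. The *selective margin* is

$$\kappa^*=\sup_{|w|=1,\ b\in\mathbb R}\ \min_i\,\big(M_i(w)+y_ib\big).\tag{1}$$

This includes independent vectors, and autoregressive windows $\Sigma_{kl}=\gamma^{|k-l|}$ with fixed $|\gamma|<1$. The $z_{i,k}$ have the same law as the $x_{i,k}$ and are independent of the labels. For a fixed unit vector $v$, write $z_{i,k}=h_{i,k}v+g_{i,k}$ with $g_{i,k}\perp v$. The *fields* $(h_{i,k})_k$ have law $N(0,\Sigma)$ and are independent of the *tangential parts* $g_{i,k}$.

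For $h\sim N(0,\Sigma)$ let $p(x)=\Pr[\max h\le x]$ and $H(x)=p'(x)/p(x)$. Given a margin $\kappa\ge0$, we let $n/d\to\alpha$ and write

$$p=p(\kappa),\qquad H=H(\kappa),\qquad\lambda=\alpha p .$$

Positive constants $c,C$ depend only on $K$ and an upper bound for $\kappa$, and may change from line to line. Throughout, $t$ is sufficiently large and is held fixed as $d\to\infty$. The symbol $o(\cdot)$ and the abbreviation w.h.p. (with probability tending to one) refer to $d\to\infty$, while $o_t(1)$ refers to $t\to\infty$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Besides Gaussian concentration and elementary net bounds (Vershynin 2018), we use two standard tools. The first is the inequality of Gordon (1988), in the form given by Thrampoulidis et al. (2015). If the matrix $W$ and the vectors $g,g'$ are independent standard Gaussian, $U,T$ are compact, and $\psi$ is continuous, then

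$$\Pr\Big[\min_{u\in U}\max_{\mu\in T}\big(\langle\mu,Wu\rangle+\psi(u,\mu)\big)<x\Big]\le2\Pr\Big[\min_{u\in U}\max_{\mu\in T}\big(|u|\langle g,\mu\rangle+|\mu|\langle g',u\rangle+\psi(u,\mu)\big)\le x\Big].\tag{2}$$

The second is the duality formula

$$\operatorname{dist}\big(w,\{u:Bu\ge\ell\}\big)=\sup\{\langle\mu,\ell-Bw\rangle:\ \mu\ge0,\ |B^T\mu|\le1\}.\tag{3}$$

**Lemma 2.2** *For $|x-\kappa|\le1$ we have $e^{-Ct}\le p(x)\le e^{-ct}$ and $ct\le H(x)\le Ct$. For all $x$ we have $-Kt\le H'(x)\le0$, and hence $p(x)\le pe^{H(x-\kappa)}$.*

*Proof* The function $\ln p(x)$ is concave (Prékopa 1973). Substituting $h=x\mathbf 1+u$ shows that $p(x)\exp(\langle\mathbf 1,\Sigma^{-1}\mathbf 1\rangle x^2/2)$ is the Laplace transform of a positive measure, so it is log-convex. This proves the bounds on $H'$. Integrating the density of $h$ over $[x-1,x]^t$ gives $p(x)\ge e^{-Ct}$ for $|x-\kappa|\le2$.

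Write $h=a+\sigma\xi$, where $\sigma=K^{-1/2}$, $\xi$ is standard Gaussian, and $a\sim N(0,\Sigma-\sigma^2I)$ is independent of $\xi$. Since $\mathbb Ee^{|a|^2/(4K)}\le2^{t/2}$, there is a constant $C_0$ with

$$\Pr[|a|^2>C_0t]\le pe^{-t}.\tag{4}$$

Call $a$ *regular* if $|a|^2\le C_0t$. Given $a$, the event $\max h\le x$ has probability $\prod_k\Phi(s_k)$, where $s_k=(x-a_k)/\sigma$. For regular $a$ we have $\sum_k|s_k|\le Ct$, so at least half of the $s_k$ are bounded. Hence $p(x)\le e^{-ct}$.

Finally, the inequality of Šidák (1967) gives $p(x+B)\ge(2\Phi(x+B)-1)^t\ge e^{-ct/2}$ for a large constant $B$. By concavity, $H(x)$ lies between the slopes of $\ln p$ over $[x,x+B]$ and over $[x-1,x]$. □

**Lemma 2.3** *Let $h,h'\sim N(0,\Sigma)$ be jointly Gaussian with cross-covariance $\Sigma\cos\theta$, where $t^{-2}\le\theta<\pi$.*

(a) *For $x'\le\kappa$, $\ \sum_k\Pr[h_k\in dx',\ \max h\le\kappa]\le Ctp\,dx'$.*

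(b) *For $x\ge\kappa-1/t$ and $x'\le x$,*
$$\sum_{k\ne l}\Pr[h_k=\max h\in dx,\ h_l\in dx']\le Ct^2p\,e^{Ct|x-\kappa|}\,dx\,dx'.$$

(c) *For $x,x'$ within $1/t$ of $\kappa$, $\ \Pr[\max h\le x,\ \max h'\le x']\le\sqrt{p(x)p(x')}\,e^{-ct\theta}$.*

(d) *At such $(x,x')$, the density of $(\max h,\max h')$ is at most $Ctp\,(t+1/\sin\theta)\,e^{-ct\theta}$.*

*Proof* Write $h=a+\sigma\xi$ and $h'=a'+\sigma\xi'$, with correlation $\cos\theta$ in both parts, and condition on $a,a'$. The four conditional probabilities or densities are always at most $Ct$, $Ct^2$, $1$ and $Ct(t+1/\sin\theta)$, respectively. By (4), irregular $a$ or $a'$ can be absorbed into the stated bounds; in (c) this uses $\theta\ge t^{-2}$ and a smaller $c$. The bound $Ct^2$ also proves (b) for $x>\kappa+1$.

Now let $a,a'$ be regular. With $s_-=\max(-s,0)$, the Mills ratio estimate gives

$$e^{-s_-^2/2}\le C(1+|s|)\Phi(s).\tag{5}$$

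Prescribing the value of $h_k$ at or below $x$ therefore multiplies $\prod_j\Phi(s_j)$ by at most $C(1+|s_k|)$. Summing over one index or two indices proves (a) and (b).

Let $F(s,s')$ be the bivariate normal distribution function with correlation $\cos\theta$, and put $P=\sqrt{\Phi(s)\Phi(s')}$. Always $F\le P$. The identity of Plackett (1954) gives

$$F(s,s)=\Phi(s)-\frac1{2\pi}\int_0^\theta e^{-s^2/(1+\cos u)}\,du .$$

For $\theta\le\pi/2$, Cauchy–Schwarz gives $F(s,s')^2\le F(s,s)F(s',s')$. Since $F$ decreases in $\theta$, we get $F\le Pe^{-c\theta}$ for all $\theta$ whenever $s$ is bounded. Multiply over the coordinates, with $s_k'=(x'-a_k')/\sigma$, and average over $a,a'$ using Cauchy–Schwarz. This proves (c).

The bivariate density $\partial_1\partial_2F$ is at most $e^{-(s^2+s'^2)/4}/\sin\theta$. Moreover,

$$\partial_1F=\phi(s)\,\Phi\Big(\frac{s'-s\cos\theta}{\sin\theta}\Big)\le e^{-(s^2+(s'_-)^2)/4}.$$

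This is immediate if $s'\ge-|s|$. Otherwise the argument $u$ of $\Phi$ is negative, and it follows from $\Phi(u)\le e^{-u^2/2}$. By (5), each of $\partial_1F$, $\partial_2F$ and $\sin\theta\,\partial_1\partial_2F$ is at most $C(1+|s|+|s'|)P$. Differentiating $\prod_kF(s_k,s_k')$ once in $x$ and once in $x'$, and averaging as before, proves (d). □

**Lemma 2.4** *Let $\lambda\le t$, and let $Z$ be the $nt\times d$ matrix with rows $z_{i,k}$. W.h.p., $|Z^T\mu|\ge c\sqrt d\,|\mu|$ for all $\mu$ with $\|\mu\|_1\le\sqrt d\,|\mu|/t$.*

*Proof* Let $|\mu|=1$. Write $Z=(I_n\otimes\Sigma^{1/2})W$ and apply (2) to $W^T$. The comparison quantity is at least $K^{-1/2}|g'|-\max_\mu\langle h,\mu\rangle$, where $g'\sim N(0,I_d)$ and $h$ consists of $n$ independent $N(0,\Sigma)$ blocks. For every $r>0$,

$$\langle h,\mu\rangle\le r\|\mu\|_1+\Big(\sum_{i,k}(|h_{i,k}|-r)_+^2\Big)^{1/2}.$$

Since $\alpha\le e^{Ct}$, taking $r$ to be a large multiple of $\sqrt t$ makes this at most $C\sqrt{d/t}$ w.h.p. □

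## 3 The capacity of the selective SVM

Define

$$L=\ln H+\ln\ln H+1+\tfrac12\ln\tfrac\pi2 .$$

**Theorem 3.1** *For every $K$, $\kappa_0$ and $\varepsilon>0$ there is $t_0$ such that the following holds for $t\ge t_0$ and $0\le\kappa\le\kappa_0$.*

(i) *If $\alpha\ge(L+\varepsilon)/p$, then $\kappa^*\le\kappa$ w.h.p.*

(ii) *If $\alpha\le(L-\varepsilon)/p$, then $\kappa^*>\kappa$ w.h.p., even with $b=0$.*

For $\Sigma=I$ and $\kappa=0$ we have $p=2^{-t}$ and $H=t\sqrt{2/\pi}$. This gives the selective analogue of Cover's theorem.

**Corollary 3.2** *For independent Gaussian vectors, the threshold for a strictly separable selection is $n/d=2^t(\ln t+\ln\ln t+1+o_t(1))$.*

Adding sets can only decrease $\kappa^*$, so in the proof we may take $\varepsilon\le1$ and $\lambda=L\pm\varepsilon$. Both parts are governed by the function

$$\Psi(\lambda)=\ln\big(e\lambda H\sqrt{\pi/2}\big)-\lambda,\qquad\text{for which}\quad\Psi(L+s)=-s+o_t(1)\ \text{ when }|s|\le2.\tag{6}$$

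For (i) we count the possible sets of support vectors.

**Lemma 3.3** *Let $A$ be a standard Gaussian $j\times d$ matrix with $j\le d$, let $0\ne\tau\in\mathbb R^j$, and put $m=d-j+1$, $\mu=(AA^T)^{-1}\tau$ and $w=A^T\mu$. Then $|\tau|/|w|$ has the $\chi_m$ distribution and is independent of the event $\mu\ge0$. This event has probability at most $2^{1-j}(Cd/m)^{m/2}$.*

*Proof* Rotate $\mathbb R^j$ so that $\tau=|\tau|e_1$; the nonnegative orthant becomes a cone $O$ of Gaussian measure $2^{-j}$. Let $A_2$ consist of the last $j-1$ rows, and write the first row as $A_2^T\beta+a_\perp$ with $A_2a_\perp=0$. Then $|a_\perp|\sim\chi_m$ is independent of $\beta$, and $w=|\tau|a_\perp/|a_\perp|^2$. The vector $\mu$ is a positive multiple of $(1,-\beta)$.

Given $A_2$, we have $\beta\sim N(0,(A_2A_2^T)^{-1})$. Thus $\beta$ is spherically symmetric, and $|\beta|^2$ is a ratio of independent $\chi^2_{j-1}$ and $\chi^2_{m+1}$ variables. So, up to sign, the direction of $\mu$ is that of a standard Gaussian $g\in\mathbb R^j$ whose law is reweighted by $|g_1|^m$. Using $|g_1|\le|g|$ and the independence of the length and direction of $g$,

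$$\Pr[\mu\in O]\le2^{1-j}\,\mathbb E|g|^m/\mathbb E|g_1|^m\le2^{1-j}(Cd/m)^{m/2}.\qquad\square$$

*Proof of Theorem 3.1(i)* Condition on labels with $n/2+o(n)$ sets in each class. For a pair $\tau=(\tau_+,\tau_-)$ let $P(\tau)=\{w:M_i(w)\ge\tau_{y_i}\text{ for all }i\}$. Suppose that a hyperplane with offset $b$ has selective margin above $\kappa$.

If $\kappa=0$, rescaling shows that $P(\tau)$ is nonempty for one of $\tau=\pm(1,-1)$. If $\kappa>0$, then $|b|\le\max|z_{i,k}|\le d$ w.h.p. We round $(\kappa-b,\kappa+b)$ down to multiples of $1/d$ to get $\tau$, and $P(\tau)$ contains a unit vector. In both cases $\tau$ comes from a fixed list of polynomial size and $0\notin P(\tau)$. The shortest vector $w$ of $P(\tau)$ has *levels* $\ell_\pm=\tau_\pm/|w|$ with

$$(\ell_++\ell_-)/2\ge\kappa-1/d.\tag{7}$$

Select a maximizer of $\langle w,\cdot\rangle$ in each set. By the Karush–Kuhn–Tucker (KKT) conditions and Carathéodory's theorem, $w$ is a nonnegative combination of $j\le d$ selected vectors whose constraints are equalities. Let $I$ index their sets. Then $w$ is as in Lemma 3.3, with $\tau_I=(\tau_{y_i})_{i\in I}$ and $\mu\ge0$. For fixed $\tau$, we show that the expected number of supports producing such a $w\in P(\tau)$ is exponentially small.

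*Case 1: some level is at least $\kappa+t^{-1/2}$.* Given the support vectors, each of at least $n/4$ other sets independently violates its constraint with probability at least $pe^{c\sqrt t}$. There are at most $e^{Ctd}$ supports. The contribution is at most $\exp(Ctd-c\lambda e^{c\sqrt t}d)$.

*Case 2: both levels are smaller.* By (7), both are within $2t^{-1/2}$ of $\kappa$. Write $\ell_i=\ell_{y_i}$ and $x=|\tau_I|/|w|$, so that $x^2=\sum_{i\in I}\ell_i^2\le Cd$. Given the support vectors, the one with index $k$ in set $i$ is maximal with probability $\Pr[\max h\le\ell_i\mid h_k=\ell_i]$. The sum of these probabilities over $k$ is $p'(\ell_i)/\phi(\ell_i)$. The factors $1/\phi(\ell_i)$ cancel the exponential in the $\chi_m$ density, so $I$ contributes at most

$$2^{1-j}\Big(\frac{Cd}m\Big)^{m/2}\int\frac{(2\pi)^{j/2}x^{m-1}}{2^{m/2-1}\Gamma(m/2)}\prod_{i\in I}H(\ell_i)p(\ell_i)\prod_{i\notin I}\big(1-p(\ell_i)\big)\,dx,\tag{8}$$

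where $x$ ranges over the values allowed by (7) and Case 2.

On this range of levels, Lemma 2.2 shows that $H(\ell_i)\le\bar H:=H(1+Ct^{-1/2})$ and that $p(\cdot)$ is convex. Hence $\sum_ip(\ell_i)\ge(\lambda-o(1))d$ by (7). Fix $x$ and the number of members of $I$ in each class; this fixes the levels. The sum over such $I$ of $\prod_{i\in I}p(\ell_i)\prod_{i\notin I}(1-p(\ell_i))$ is at most the probability that a sum of independent Bernoulli variables with means $p(\ell_i)$ is at most $d$. By Chernoff's bound this is at most $(e\lambda)^de^{-\lambda d+o(d)}$. Summing (8) therefore gives at most

$$e^{o(d)}\big(e\lambda\bar H\sqrt{\pi/2}\,e^{-\lambda}\big)^d\max_m\Big(\frac{Cd}{mH}\Big)^m\le\exp\big(d\,\Psi(\lambda)+Cdt^{-1/2}+o(d)\big).$$

This is exponentially small by (6). □

## 4 Existence of a separable selection

To prove the lower bound, we apply the second moment method to vectors that nearly solve the standard SVM problem for some selection. Up to and including Theorem 4.4, assume that $\kappa>0$ and $L-2\varepsilon\le\lambda\le L-\varepsilon/2$.

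Put $\eta=d^{-2}$ and $S=\{w:1\le|w|\le1+\eta\}$. Set $i$ is *tight* at $w$ if $\kappa\le M_i(w)\le\kappa+\eta$. We call $w\in S$ a *candidate* if

1. exactly $d$ sets are tight, and $M_i(w)>\kappa+\eta$ for all other sets;
2. $w$ is a nonnegative combination of the maximizing vectors of the tight sets.

Let $A(w)$ have these $d$ vectors as rows. A candidate is *good* if $|\det A(w)|\ge\Delta$, with $\Delta$ chosen below. Let $V$ be the volume of the set of good candidates. Ties between maximizers occur on a null set and are ignored.

**Lemma 4.1** *Uniformly over $w\in S$, the probability that $w$ is a candidate is $P_1e^{o(d)}$, where*

$$P_1=\binom nd(\eta Hp/2)^d(1-p)^{n-d}.$$

*For a suitable $\Delta$ and large $d$, $\ \mathbb EV=\operatorname{vol}(S)P_1e^{o(d)}\ge(\eta^d/\Delta)\,e^{\varepsilon d/4}$.*

*Proof* Condition 1 depends only on the fields in the direction of $w$. Given the fields, the tangential parts of the rows of $A(w)$ form a standard Gaussian $d\times(d-1)$ matrix $G$. Let the unit vector $\mu$ span $\ker G^T$. The fields of these rows are positive, so condition 2 says that all entries of $\mu$ have the same sign.

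Negating all tangential parts in one set preserves their law, and exactly two of the $2^d$ sign patterns on the tight sets satisfy condition 2. Thus condition 2 has probability $2^{1-d}$, as in Wendel (1962). It is also independent of every quantity that is invariant under these sign changes. The first assertion follows.

If $f$ is the vector of fields of the rows, a candidate satisfies

$$|\det A(w)|=|\langle f,\mu\rangle|\det(G^TG)^{1/2}\ge\tfrac\kappa2\det(G^TG)^{1/2}.$$

The last determinant is invariant under sign changes and is a product of independent $\chi^2_2,\dots,\chi^2_d$ variables. Let $\Delta$ be the median of the right side. Then $\Delta=(d/e)^{d/2}e^{o(d)}$, and a candidate is good with probability at least $1/2$. Since $\operatorname{vol}(S)=(2\pi e/d)^{d/2}e^{o(d)}$, we obtain

$$\frac1d\ln\frac{\Delta\,\mathbb EV}{\eta^d}=\Psi(\lambda)+o_t(1)+o(1),$$

and (6) completes the proof. □

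Put $\theta_0=R/(\lambda t)$, where the constant $R\ge1$ is fixed in Lemma 4.3. Let $V_w$ be the volume of the good candidates at angle at most $\theta_0$ from $w$.

**Lemma 4.2** *For $w\in S$ and large $d$, $\ \mathbb E[V_w\mid w\text{ is a candidate}]\le(\eta^d/\Delta)\exp(CR^2\lambda^{-1/2}d)$.*

*Proof* Call the maximizer at $w$ the *default* vector of its set. To each good candidate $w'$ within angle $\theta_0$ we assign a selection as follows. In each set we keep the default vector if its inner product with $w'$ exceeds $\kappa+\eta$, and otherwise we take the maximizer at $w'$. This selection contains the rows of $A(w')$, and its other vectors have inner product above $\kappa+\eta$ with $w'$.

We first show that one selection, with $n\times d$ matrix $B$, accounts for volume at most $\eta^d/\Delta$. Let $T_I$ be the set of $w'$ assigned to $B$ whose tight sets are indexed by $I$. Let $\ell$ be uniform in $[\kappa,\kappa+\eta]^n$. If $T_I$ is nonempty, a change of variables gives

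$$\operatorname{vol}(T_I)\le(\eta^d/\Delta)\Pr_\ell[B_I^{-1}\ell_I\in T_I].$$

If $B_I^{-1}\ell_I\in T_I$, then by the KKT conditions this point is the unique shortest vector of $\{u:Bu\ge\ell\}$. A point determines its tight sets, so these events are disjoint for different $I$. This proves the claim.

It remains to count the assigned selections. Let $v=w/|w|$. Then $w'$ is a positive multiple of $v+u$, with $u\perp v$ and $|u|\le2\theta_0$, and the multiplier lies in $[\cos\theta_0,1+\eta]$. If set $i$ is switched from its default index $k$ to an index $l\neq k$, then

$$h_{i,k}+\langle u,g_{i,k}\rangle\le\kappa+\theta_0,\qquad h_{i,l}+\langle u,g_{i,l}\rangle\ge\kappa-\theta_0 .$$

Put $D_{i,l}=(h_{i,k}-\kappa-\theta_0)_+^2+(\kappa-\theta_0-h_{i,l})_+^2$. Suppose the sets $i\in J$ are switched to indices $l(i)$, and let $G_J$ be the matrix of the $2|J|$ tangential parts involved. Then

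$$\sum_{i\in J}D_{i,l(i)}\le4\theta_0^2\|G_J\|^2.\tag{9}$$

The operator norm $\|G_J\|$ is invariant under the sign changes of Lemma 4.1, so conditioning on the fields and on condition 2 does not change its law. It is at most $\sqrt K$ times the norm of a standard Gaussian matrix of the same size. With $\beta=\lambda^{-1/2}$, Gaussian concentration gives $\mathbb Ee^{\beta\|G_J\|^2}\le2e^{C\beta d}C^{|J|}$. Apply Markov's inequality to (9) and sum over $J$ and the $l(i)$. The expected number of selections is at most

$$2e^{C\beta d}\ \mathbb E\prod_{i=1}^n\Big(1+C\sum_le^{-D_{i,l}/(4s^2)}\Big),\qquad s=\frac{\theta_0}{\sqrt\beta}=\frac{R\lambda^{-3/4}}t,$$

where $l$ ranges over the non-default indices.

Given which sets are tight at $w$, the factors are independent. Note that $\theta_0\le s\le1/t$. Integrating Lemma 2.3(b), the inner sum has mean at most $Ct^2ps^2$ for a set that is not tight. For a tight set we divide by the density of the maximum, which is at least $ctp$, and the mean is at most $Cts$. The whole expression is therefore at most

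$$2\exp\big(Cd(\beta+ts+\lambda t^2s^2)\big)\le\exp(CR^2\lambda^{-1/2}d).\qquad\square$$

**Lemma 4.3** *If $R$ is a large enough constant, the expected volume of the pairs of candidates at angle more than $\theta_0$ is at most $(\mathbb EV)^2\exp(e^{-c\sqrt t}d+o(d))$.*

*Proof* Fix $w,w'\in S$ at angle $\theta\in(\theta_0,\pi)$. Let $q\eta^2$ be the probability that a given set is tight at both, and put $\zeta=4q/(\alpha H^2p^2)$. By Lemma 2.3(d),

$$\zeta\le\frac C\lambda\Big(1+\frac1{t\sin\theta}\Big)e^{-ct\theta}.\tag{10}$$

Also $\zeta$ is polynomially bounded in $d$, because $q\eta^2\le1$. By Lemma 2.3(c), a set exceeds $\kappa+\eta$ at both points with probability at most $\pi_2=1-2p+pe^{-ct\theta}+o(1)$.

There are at most $\binom nd^2\binom dj(d/n)^j$ choices of two tight families with $j$ common sets. For a set in only one family, discard the requirement at the other point. Sign changes in these unshared sets then bound the conditional probability that condition 2 holds at both points by $4^{1-(d-j)}$. Summing over $j$, both points are candidates with probability at most

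$$e^{o(d)}\binom nd^2\Big(\frac{\eta Hp}2\Big)^{2d}(1+\zeta)^d\pi_2^{\,n-2d}\le P_1^2(1+\zeta)^d\exp\big(d\lambda e^{-ct\theta}+de^{-ct}+o(d)\big).$$

The angle between two uniform points of $S$ has density $e^{o(d)}\sin^{d-2}\theta$. It is therefore enough to prove that

$$f(\theta):=\ln\big((1+\zeta)\sin\theta\big)+\lambda e^{-ct\theta}\le e^{-c'\sqrt t}$$

for a constant $c'>0$. For $\theta\ge t^{-1/2}$ this follows from (10).

For smaller $\theta$ put $s=t\theta\ge R/\lambda$. Then $\zeta\le C$. Since $\lambda\le\ln(\lambda t)+C$,

$$f(\theta)\le\ln(C\theta)+\lambda e^{-cs}\le\ln(C\lambda s)-\lambda(1-e^{-cs}),$$

with constants independent of $R$. For $s\le1$ the last expression is at most $\ln(C\lambda s)-c\lambda s$, which is negative when $R$ is large. For $1\le s\le\lambda$ it is at most $\ln(C\lambda^2)-c\lambda<0$. For $s\ge\lambda$ the middle expression is at most $\ln(Ct^{-1/2})+\lambda e^{-c\lambda}<0$. □

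**Theorem 4.4** *Let $\omega=e^{-c\sqrt t}$. For large $d$, with probability at least $e^{-\omega d}$ some $w\in S$ has $M_i(w)\ge\kappa$ for all $i$.*

*Proof* For large $t$ we have $CR^2\lambda^{-1/2}<\varepsilon/4$. By Lemmas 4.1 and 4.2, pairs at angle at most $\theta_0$ then contribute at most $(\mathbb EV)^2$ to $\mathbb EV^2$. Lemma 4.3 bounds the other pairs. Now use $\Pr[V>0]\ge(\mathbb EV)^2/\mathbb EV^2$. □

Because $\omega$ is smaller than every power of $1/t$, a negligible loss of margin raises this probability to $1-o(1)$.

*Proof of Theorem 3.1(ii)* Let $\kappa\ge0$ and $\lambda=L-\varepsilon$. Replacing $\kappa$ by $\kappa_1=\kappa+2t^{-2}$ changes $\lambda$ and $L$ by $o_t(1)$, so Theorem 4.4 applies at $\kappa_1$. The quantity

$$D=\min_{w\in S}\Big(\sum_i(\kappa_1-M_i(w))_+^2\Big)^{1/2}$$

is a $2\sqrt K$-Lipschitz function of independent standard Gaussians, and it vanishes with probability at least $e^{-\omega d}$. By concentration, $\mathbb ED\le C\sqrt{\omega d}$, and hence $D\le C\sqrt{\omega d}$ w.h.p.

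Take a minimizer $w$, and let $B$ consist of the maximizing vectors at $w$. For $\mu\ge0$,

$$\langle\mu,(\kappa+t^{-2})\mathbf 1-Bw\rangle\le D|\mu|-t^{-2}\|\mu\|_1 .$$

If the right side is positive, then $\|\mu\|_1\le t^2D|\mu|\le\sqrt d\,|\mu|/t$, and Lemma 2.4 gives $|B^T\mu|\ge c\sqrt d\,|\mu|$. By (3), some $u$ within $C\sqrt\omega$ of $w$ satisfies $Bu\ge(\kappa+t^{-2})\mathbf 1$. Its margin is at least $(\kappa+t^{-2})/(1+\eta+C\sqrt\omega)>\kappa$. □

## 5 Selection methods

Theorem 3.1 does not say how to find a selection. A *method* is a measurable map from the data and an independent random seed to a pair $(w,b)$ with $|w|=1$. Its margin is the inner minimum in (1).

**Definition 5.1** (Stable method) Let $X'=\rho X+\sqrt{1-\rho^2}\,X''$, where $X''$ is an independent copy of the array $X$ of all vectors. A method is *stable* if, for some $\rho=\rho_d\to1$ with $d(1-\rho)\to\infty$, we have $|w(X)-w(X')|\to0$ in probability. Both runs use the same labels and seed.

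This class contains every method with $w=f/|f|$, where $f$ is a vector of polynomials of degree $o(d)$ in $X$, $\mathbb E|f|^2$ is bounded, and $|f|\ge1$ w.h.p. Indeed, the Hermite expansion gives $\mathbb E|f(X)-f(X')|^2\le2(1-\rho)\deg(f)\,\mathbb E|f|^2$.

### 5.1 Direct selection

The direct selection method of Seref et al. (2008) computes a hyperplane and keeps the best vector of each set with respect to it. We analyze a simpler variant whose first hyperplane is fixed in advance. Let $\theta=\sqrt2/H$ and $\kappa'=\kappa+(\kappa+1)\theta^2$.

**Algorithm 1** Direct selection by one coordinate

1. In each set select the $z_{i,k}$ with the largest first coordinate. Write it as $(m_i,g_i)\in\mathbb R\times\mathbb R^{d-1}$.
2. Find the shortest $u$ with $m_i+\langle g_i,u\rangle\ge\kappa'$ for all $i$. If there is none, take $u=0$.
3. Return $w=(1,u)/\sqrt{1+|u|^2}$ and $b=0$.

**Theorem 5.2** *For every $\varepsilon>0$ and sufficiently large $t$, if $\alpha\le(1/e-\varepsilon)/p$, then Algorithm 1 is stable and its margin exceeds $\kappa$ w.h.p.*

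*Proof* The matrix $G$ with rows $g_i$ is standard Gaussian and independent of all first coordinates. With an independent $\xi\sim N(0,1)$, define the convex function

$$F(s)=\big(\alpha\,\mathbb E(\kappa'-m_1+s\xi)_+^2\big)^{1/2}-s .$$

Lemma 2.2 gives $\Pr[\kappa'-m_1+\theta\xi\ge x]\le p\,e^{H(\kappa'-\kappa)+H^2\theta^2/2}e^{-Hx}$. Integrating against $2x\,dx$ yields

$$\alpha\,\mathbb E(\kappa'-m_1+\theta\xi)_+^2\le\lambda e^{1+C/t}\theta^2<\theta^2 .$$

Hence $F(0)>0>F(\theta)$, and $F$ changes sign at a unique $s_*\in(0,\theta)$.

Let $s_*<s\le\theta$. Apply (2) to the minimum of $s|G^T\mu|-\langle\mu,\kappa'\mathbf 1-m\rangle$ over unit vectors $\mu\ge0$. The comparison quantity is $(-F(s)+o(1))\sqrt d$ in probability, so the minimum is positive w.h.p. By (3), step 2 is feasible and $|u|\le s$. Thus $|u|\le s_*+o(1)$ w.h.p., and the margin is at least $\kappa'/\sqrt{1+\theta^2}>\kappa$.

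For stability, take any $\rho\to1$ and let $u'$ be the solution for $X'$. Ties have probability zero, so w.h.p. the selected index is the same in both runs for a family $J$ of $n-o(d)$ sets. This family depends only on first coordinates. For $s<s_*$, (2) and the law of large numbers give, w.h.p.,

$$\min_{|v|\le s}\Big(\sum_{i\in J}(\kappa'-m_i-\langle g_i,v\rangle)_+^2\Big)^{1/2}\ge\tfrac12\sqrt d\,\min_{[0,s]}F .$$

The matrix $X-X'$ has operator norm $o(\sqrt d)$, so the expression being minimized is $o(\sqrt d)$ at $v=(u+u')/2$. Therefore $|u+u'|/2\ge s_*-o(1)$. The parallelogram law now gives $|u-u'|\to0$ in probability. □

### 5.2 A barrier for stable methods

**Theorem 5.3** *There is a constant $C_1$ such that, for sufficiently large $t$ and $\alpha\ge C_1/p$, every stable method attains margin at least $\kappa$ with probability $o(1)$.*

*Proof* Fix the seed, and fix labels with at least $n/3$ sets in each class. Put $r=c_2/t$ and $s=C_2/t$, where the constant $c_2\le1$ is small and $C_2\ge4$ is large. Choose $Q$ with $\ln t\le N:=2^Q<2\ln t$, and put $T=2Q\lceil1/(1-\rho)\rceil=o(d)$.

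Let $X^0,\dots,X^T$ be the stationary Markov chain whose step is the perturbation in Definition 5.1, and let $w_a$ be the output on $X^a$. Call step $a$ *sound* if the method attains margin $\kappa$ on both $X^a$ and $X^{a+1}$, and $|w_a-w_{a+1}|\le s/2$. We claim that

$$\Pr[\text{all $T$ steps are sound}]\le e^{-d}.\tag{11}$$

*A tree of solutions.* On pairs consisting of a time and a unit vector, define

$$\delta\big((a,v),(a',v')\big)=\big(2-2\rho^{|a-a'|}\langle v,v'\rangle\big)^{1/2}.$$

This is the $L^2$ distance between the corresponding fields, so it satisfies the triangle inequality. When it is at most $1$, it is at least $|v-v'|$. Write $\delta(a,a')$ for its value at $v=w_a$ and $v'=w_{a'}$. If all steps are sound and $d$ is large, then $\delta(a,a+1)\le s$. Also $\delta(a,a')\ge1$ whenever $a'-a\ge1/(1-\rho)$.

Define sets of times by $\mathcal C_0(a)=\{a\}$ and

$$\mathcal C_{j+1}(a)=\mathcal C_j(a)\cup\mathcal C_j(a'),$$

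where $a'$ is the first time after $a$ with $\delta(a,a')\ge3\cdot5^js$. Then $\delta(a,a')\le4\cdot5^js$. By induction, $\mathcal C_j(a)$ lies within $5^js$ of $a$, and the two halves of $\mathcal C_{j+1}(a)$ are at least $5^js$ apart. Since $5^Qs=o_t(1)$, the set $\mathcal C_Q(0)$ is well defined and consists of $N$ times in $[0,T]$.

Fix a maximal $r$-separated subset of the sphere. For each of these $N$ times, round $w_a$ to a point $v_a$ of this net. The separations remain at least $5^js/2$. Record also a class $y(a)$ for which the output offset $b_a$ has $y(a)b_a\le0$. Then $M_i(w_a)\ge\kappa$ in $X^a$ for every set of that class.

We count the possible records of times, net points and classes. The root has at most $(Ct)^d$ possible net points. There are $2^{Q-j-1}$ splits at level $j$. At each of them $v_{a'}$ is within $4\cdot5^js+2r$ of $v_a$, which leaves $(C5^j)^d$ choices. Times and classes contribute $e^{o(d)}$. Since $N\ge\ln t$, there are at most $e^{CNd}$ records.

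*The probability of one record.* Fix a record with the stated separations. Say that set $i$ *fails* at $a$ if $y_i=y(a)$ and $M_i(v_a)<\kappa$ in $X^a$. Let $N_y$ be the number of recorded times with class $y$. By Lemma 2.3(c), if $C_2$ is large, a set of class $y$ fails at exactly one time with probability at least

$$N_y\,p\Big(1-\sum_{j\ge0}2^je^{-cC_25^j/2}\Big)\ge\tfrac34N_y\,p .$$

Let $J_a$ consist of the sets that fail at $a$ only. Suppose the record occurs, and take fields and tangential parts with respect to $v_a$ in $X^a$. The vector $w_a$ is a multiple of $v_a+u$, with multiplier in $(0,1]$, $u\perp v_a$ and $|u|\le2r$. So each $i\in J_a$ has an index $k(i)$ with $\langle u,g_{i,k(i)}\rangle\ge\kappa-h_{i,k(i)}>0$.

Fix a $\frac12$-net of the unit sphere of $v_a^\perp$ with at most $5^d$ points. It determines operator norms within a factor of two, so it contains a point $u_a$ with

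$$\sum_{i\in J_a}(\kappa-h_{i,k(i)})^2\le16r^2\sum_{i\in J_a}\langle u_a,g_{i,k(i)}\rangle^2.\tag{12}$$

For a fixed choice of all the $u_a$, put

$$Y_i=\sum_k\exp\Big(\frac{\langle u_a,g_{i,k}\rangle^2}4-\frac{(\kappa-h_{i,k})^2}{64r^2}\Big)\quad\text{if }i\in J_a,$$

and $Y_i=1$ if $i$ lies in no $J_a$. The $Y_i$ are independent, and (12) for all $a$ implies $\prod_iY_i\ge1$. By Lemma 2.3(a), the expectation of the displayed sum over the event that $i$ fails at $a$ is at most $Ctpr$. This is at most $p/4$ if $c_2$ is small. Hence $\mathbb EY_i\le1-N_{y_i}p/2$.

By Markov's inequality, the record has probability at most $5^{Nd}e^{-Npn/6}$. Summing over the records proves (11) when $\lambda\ge C_1$.

*From the chain to one instance.* The operator $\mathcal Kf(X^0)=\mathbb E[\mathbf 1_{\text{step 0 sound}}\,f(X^1)\mid X^0]$ is self-adjoint. Since $T$ is even, the spectral theorem and Jensen's inequality give

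$$\Pr[\text{all steps are sound}]=\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T .$$

By (11), one step is sound with probability at most $e^{-d/T}=o(1)$.

Now average over seeds and labels, and let $P$ be the success probability of the method. The transition operator of the chain is positive semidefinite, so the method succeeds on both $X^0$ and $X^1$ with probability at least $P^2$. By stability, step 0 is sound with probability at least $P^2-o(1)$. Thus $P\to0$. □

## 6 An application to the random-label baseline

The three thresholds can be restated in terms of the margin observed in a baseline experiment.

**Corollary 6.1** *Fix $\kappa>0$ and let $\alpha=1/p(\kappa)$. W.h.p.,*

$$\kappa^*=\kappa+\frac{\ln\ln t+o_t(1)}H .$$

*Direct selection attains margin $\kappa-C/t$ w.h.p., while every stable method attains $\kappa+C/t$ with probability $o(1)$.*

*Proof* Lemma 2.2 gives $p(\kappa+x/H)=p\exp(x+O(x^2/t))$. Apply Theorems 3.1, 5.2 and 5.3 at the shifted margins. □

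The results also show why a baseline is necessary when cross-validation follows selection. Take $\kappa=0$ and $\alpha=1/(3p)$. By Theorem 5.2, the vectors chosen by Algorithm 1 are separable w.h.p. The standard SVM on them is determined by at most $d+1$ support vectors, and deleting any other vector leaves it unchanged. Its leave-one-out error is therefore at most $(d+1)/n=3p+o(1)$, which is exponentially small in $t$. Yet the labels are pure noise, and every classifier has accuracy exactly $1/2$ on a new unlabeled set.

## 7 Conclusion

We have determined the capacity of the linear selective SVM for large Gaussian sets, including the constant term. Correlation within a time window enters only through the probability $p$ that the whole window stays below the margin, and through its logarithmic derivative $H$. Stable methods reach a fraction of order $1/\ln t$ of this capacity, and one round of direct selection is optimal among them up to a constant factor.

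The barrier concerns stable methods and is not a lower bound for all polynomial-time algorithms. In particular, we have not shown that the iterative elimination method of Seref et al. (2008) is stable. The best constant for stable methods, which lies between $1/e$ and $C_1$, remains open, as does the capacity for small $t$ and for nonlinear kernels.
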